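# Monarch Projection: Optimal Approximation by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Monarch matrices are an inexpensive substitute for dense weight matrices. Dao et al. (2022) proved that a Monarch matrix nearest to a given $n\times n$ matrix can be found in $O(n^{5/2})$ time. Existing proofs rely on (1) the singular value decomposition (SVD) and the Eckart–Young theorem for optimality, and (2) an SVD routine for the runtime. We prove optimality with no matrix decomposition: we expand the error, apply Cauchy–Schwarz, and complete a square. This gives the full theorem in its original cost model. A short convexity argument then removes the numerical routine as well. Repeated matrix squaring comes within a factor $1+\varepsilon$ of the optimum in $O(n^{5/2}\log(1/\varepsilon))$ arithmetic operations, deterministically and with no gap assumption. We also shorten the proof of the companion theorem on factoring products of two Monarch matrices.

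## 1 Introduction

Structured matrices reduce the cost of storing and applying the weights of a neural network. To convert a pretrained network, one must solve a *projection* problem: find the structured matrix nearest to a given dense one. The main theorem of Dao et al. [3, Theorem 1] solves this nonconvex problem exactly for Monarch matrices, which are products of two block-diagonal matrices up to a fixed permutation.

The proofs we know are short because they pass the optimization to other results. (1) For **optimality**, they reduce to low-rank approximation and quote the Eckart–Young theorem, which rests on the existence of the SVD. (2) For the **runtime**, they quote the cost of computing an SVD. We show that much less is enough.

**Optimality.** Each entry of a Monarch matrix is a product of just two parameters. The squared error is therefore a constant plus a sum of terms, each bounded below by a scalar quadratic $x^2-2\sigma x\ge-\sigma^2$. All these bounds can be attained at once.

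**Runtime.** Attaining a bound requires a vector that a certain small matrix stretches the most. In the cost model of [3], this is one eigenvector computation. If only arithmetic is allowed, one can square a Gram matrix a few times and keep the best column.

We prove three results.

- In Section 3.1, we prove the **projection theorem** at full strength, over $\mathbb R$ and $\mathbb C$. The tools are Cauchy–Schwarz and the fact that a continuous function attains its maximum on the unit sphere.
- In Section 3.2, we give an **arithmetic version** that calls no numerical routine. It takes $O(n^{5/2})$ operations for any fixed relative accuracy.
- In Section 3.3, which is independent of the other two, we prove the **factorization theorem** [3, Theorem 2] without successively refining eigenspaces.

## 2 Related Work and Background

### 2.1 Related Work

**Structured projection.** Dao et al. [3] reshape a Monarch matrix into a four-way tensor with rank-one slices and apply Eckart–Young [5] to each slice. Le, Riccietti and Gribonval [9, Theorem 3.3] give the same reduction for any two-factor sparsity pattern whose rank-one supports are pairwise disjoint or equal. The most concise form of this argument that we know is in [10, Theorem 3.4], which also records the optimal value. It extends to block tensor-train matrices [12, Appendix D]. More recent work treats approximation with many factors [11] and the critical points of the Monarch objective [15].

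We share the entry formula (2) below with [3], and our exact algorithm finds the same minimizers. Describing a best rank-one approximation by a maximizing vector is classical, going back to Schmidt [13].

**Power iteration.** Repeated squaring was used by Hotelling [7] to find principal components. The usual gap-free analysis of the deterministic power method on an $m\times m$ matrix takes a power of order $\log(m/\varepsilon)/\varepsilon$; see [1]. Reaching that power by squaring leaves an extra factor $\log\log m$ in the runtime. Our Lemma 3.1 measures error against the Frobenius optimum, and the dimension disappears. Its case $p=1$ is the rank-one case of the volume-sampling bound of Deshpande et al. [4]. We do not know an earlier statement for general $p$, though it is elementary and may be known.

**Simultaneous diagonalization.** The factorization algorithm of [3] refines eigenspaces one matrix at a time, a standard method [2]. A known alternative is to diagonalize a random linear combination [6, 8]. We use that idea with deterministic weights.

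### 2.2 Monarch Matrices

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $n=m^2$. Identify the index $(k-1)m+i$ with the pair $(k,i)$, where $1\le k,i\le m$. Let $\mathbf P$ be the permutation matrix that swaps the two coordinates, so that $\mathbf P=\mathbf P^\top=\mathbf P^{-1}$.

**Definition 2.1** ([3]). The class $\mathcal M$ of *Monarch matrices* consists of all products
$$\mathbf M=\mathbf P\mathbf L\mathbf P^\top\mathbf R,\qquad \mathbf L=\operatorname{diag}(\mathbf L_1,\dots,\mathbf L_m),\quad \mathbf R=\operatorname{diag}(\mathbf R_1,\dots,\mathbf R_m),$$
with blocks $\mathbf L_j,\mathbf R_k\in\mathbb F^{m\times m}$.

**Notation.** We write $\mathbf B^*$ for the conjugate transpose, $|\mathbf v|$ for Euclidean length, and $\|\mathbf B\|_F$ for the Frobenius norm. The operator norm is
$$\|\mathbf B\|=\max_{|\mathbf y|=1}|\mathbf B\mathbf y|=\max_{|\mathbf x|=|\mathbf y|=1}|\mathbf x^*\mathbf B\mathbf y|=\|\mathbf B^*\|.$$
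These maxima exist by compactness.

**Cost model.** As in [3], scalar operations have unit cost, and an $m\times m$ eigenvalue problem is charged $O(m^3)$. Some such convention is part of any exact version of the projection theorem, because arithmetic and square roots alone cannot produce the optimum (Appendix A.3). Theorems 1 and 3 use this convention. Theorem 2 does not.

## 3 Monarch Approximation: Proofs & Algorithms

Section 3.1 contains the whole proof of the main theorem. Sections 3.2 and 3.3 give the two further results. Each uses one short lemma, proved in Appendix A.

### 3.1 Exact Projection on $\mathcal M$

For $\mathbf A\in\mathbb F^{n\times n}$, the goal is to attain
$$\mathrm{OPT}=\inf_{\mathbf M\in\mathcal M}\|\mathbf A-\mathbf M\|_F^2.\tag{1}$$
Partition the entries of $\mathbf A$ into $m^2$ matrices $\mathbf B_{jk}$ of size $m\times m$:
$$\mathbf B_{jk}[\ell,i]=\mathbf A[(\ell,j),(k,i)],\qquad \sigma_{jk}=\|\mathbf B_{jk}\|.$$

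**Theorem 1** ([3, Theorem 1]). *For every $\mathbf A$, the infimum in (1) is attained, and the factors $\mathbf L,\mathbf R$ of a minimizer can be computed in $O(n^{5/2})$ time. The minimum is $\|\mathbf A\|_F^2-\sum_{j,k}\sigma_{jk}^2$.*

*Proof.* **Expand the error.** A nonzero entry of $\mathbf P\mathbf L\mathbf P^\top$ joins two indices with the same second coordinate. A nonzero entry of $\mathbf R$ joins two with the same first coordinate. Hence the only intermediate index between $(\ell,j)$ and $(k,i)$ is $(k,j)$, and
$$\mathbf M[(\ell,j),(k,i)]=\mathbf L_j[\ell,k]\,\mathbf R_k[j,i].\tag{2}$$
Let $\mathbf u_{jk}$ be column $k$ of $\mathbf L_j$, and let $\mathbf v_{jk}^*$ be row $j$ of $\mathbf R_k$. These vectors can be chosen freely, and (2) gives
$$\|\mathbf A-\mathbf M\|_F^2=\|\mathbf A\|_F^2+\sum_{j,k}\Big(|\mathbf u_{jk}|^2|\mathbf v_{jk}|^2-2\operatorname{Re}\,\mathbf u_{jk}^*\mathbf B_{jk}\mathbf v_{jk}\Big).\tag{3}$$

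**Complete the square.** Fix $j,k$ and drop the subscripts. By Cauchy–Schwarz, $|\mathbf u^*\mathbf B\mathbf v|\le\sigma|\mathbf u||\mathbf v|$, so
$$|\mathbf u|^2|\mathbf v|^2-2\operatorname{Re}\,\mathbf u^*\mathbf B\mathbf v\;\ge\;\big(|\mathbf u||\mathbf v|-\sigma\big)^2-\sigma^2\;\ge\;-\sigma^2.\tag{4}$$
If $\mathbf v$ is a unit vector with $|\mathbf B\mathbf v|=\sigma$ and $\mathbf u=\mathbf B\mathbf v$, the left side equals $\sigma^2-2\sigma^2=-\sigma^2$. Making this choice for every $j,k$ minimizes (3) and gives the stated value.

**Count the cost.** Put $\mathbf G=\mathbf B^*\mathbf B$. A maximizing unit vector $\mathbf v$ satisfies
$$|\mathbf G\mathbf v-\sigma^2\mathbf v|^2=|\mathbf G\mathbf v|^2-\sigma^4\le0,\tag{5}$$
so $\sigma^2$ is an eigenvalue of $\mathbf G$. Any unit eigenvector $\mathbf w$ has eigenvalue $|\mathbf B\mathbf w|^2\le\sigma^2$. Thus any unit eigenvector for the largest eigenvalue is a valid choice of $\mathbf v$. Each pair $j,k$ costs $O(m^3)$, for a total of $O(m^5)=O(n^{5/2})$. ∎

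> **Algorithm 1: Nearest Monarch matrix**
>
> **Input:** $\mathbf A\in\mathbb F^{n\times n}$, with $n=m^2$.
>
> For each $1\le j,k\le m$:
> 1. Set $\mathbf B=\mathbf B_{jk}$ and $\mathbf G=\mathbf B^*\mathbf B$.
> 2. Let $\mathbf v$ be an eigenvector of $\mathbf G$ for its largest eigenvalue.
> 3. Set row $j$ of $\mathbf R_k$ to $\mathbf v^*$, and column $k$ of $\mathbf L_j$ to $\mathbf B\mathbf v/|\mathbf v|^2$.
>
> **Output:** $\mathbf L,\mathbf R$.

The optimality argument never uses that $i,j,k,\ell$ have the same range. It applies unchanged to any matrices of the form (2), including those with other block sizes or rectangular blocks.

### 3.2 Projection Using Only Arithmetic

Only step 2 of Algorithm 1 goes beyond arithmetic. Fix an integer $s\ge1$ and replace it by the following step.

> 2′. Square $\mathbf G$ repeatedly to obtain $\mathbf W=\mathbf G^{2^s}$. Among the nonzero columns of $\mathbf W$, let $\mathbf v$ maximize $|\mathbf B\mathbf v|^2/|\mathbf v|^2$. If $\mathbf B=0$, take any $\mathbf v\ne0$.

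**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $s=\lceil\log_2(1/\varepsilon)\rceil$. With step 2′, Algorithm 1 uses $O(n^{5/2}\log(1/\varepsilon))$ real arithmetic operations and comparisons. Its output satisfies*
$$\|\mathbf A-\mathbf M\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}.$$

In particular, the output is exact when $\mathbf A\in\mathcal M$. The idea is that the best column is at least as good as a weighted average of the columns, and this average is a ratio of traces.

**Lemma 3.1.** *Let $\mathbf B\ne0$, $\sigma=\|\mathbf B\|$, and $t_r=\operatorname{tr}\big((\mathbf B^*\mathbf B)^r\big)$. For every integer $p\ge1$, we have $t_p>0$ and*
$$\frac{t_{p+1}}{t_p}\ge\sigma^2-\frac{\|\mathbf B\|_F^2-\sigma^2}{p}.$$

The proof, in Appendix A.1, uses the convexity of the sequence $(t_r)$.

*Proof of Theorem 2.* Put $p=2^{s+1}$ and suppose $\mathbf B\ne0$. The columns $\mathbf w_i$ of $\mathbf W$ satisfy
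$$\sum_i|\mathbf w_i|^2=t_p>0,\qquad \sum_i|\mathbf B\mathbf w_i|^2=t_{p+1}.$$
Hence a nonzero column exists, and the chosen one has $|\mathbf B\mathbf v|^2/|\mathbf v|^2\ge t_{p+1}/t_p$.

With $\mathbf u=\mathbf B\mathbf v/|\mathbf v|^2$, the corresponding summand in (3) equals $-|\mathbf B\mathbf v|^2/|\mathbf v|^2$. It vanishes when $\mathbf B=0$. Lemma 3.1 therefore gives
$$\|\mathbf A-\mathbf M\|_F^2\le\|\mathbf A\|_F^2-\sum_{j,k}\sigma_{jk}^2+\frac1p\sum_{j,k}\big(\|\mathbf B_{jk}\|_F^2-\sigma_{jk}^2\big)=\Big(1+\frac1p\Big)\mathrm{OPT},$$
and $1/p\le\varepsilon$. Each of the $m^2$ pairs requires $s+2$ products of $m\times m$ matrices and $O(m^2)$ further operations. ∎

### 3.3 Factoring Products of Two Monarch Matrices

The second algorithm of [3] concerns products $\mathbf M_1\mathbf M_2^*$ with $\mathbf M_1,\mathbf M_2\in\mathcal M$. Merging the two middle factors puts such a product in the form
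$$\mathbf M=(\mathbf P\mathbf X\mathbf P)\,\mathbf R\,(\mathbf P\mathbf Y\mathbf P),\tag{6}$$
where $\mathbf X,\mathbf R,\mathbf Y$ are block diagonal with blocks of size $m\times m$. We keep the hypothesis of [3].

**Assumption 3.2.** The matrix $\mathbf M$ is invertible and has a representation (6) in which every entry of every diagonal block of $\mathbf R$ is nonzero.

**Theorem 3** ([3, Theorem 2]). *Under Assumption 3.2, a representation (6) can be computed from $\mathbf M$ in $O(n^{5/2})$ time.*

The reduction to simultaneous diagonalization below is that of [3]. What changes is the diagonalization step. We add the matrices together, using weights small enough that distinct eigenvalues never merge.

**Lemma 3.3.** *Let $\mathbf F_1,\dots,\mathbf F_K$ be simultaneously diagonalizable over $\mathbb F$. Define $\mathbf Z_0=0$ and*
$$\mathbf Z_r=\mathbf Z_{r-1}+\frac{\gamma_r}{1+2\|\mathbf F_r\|_F}\,\mathbf F_r,$$
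*where $\gamma_r$ is the least distance between distinct eigenvalues of $\mathbf Z_{r-1}$, or $1$ if all its eigenvalues are equal. Then $\mathbf Z_K$ is diagonalizable over $\mathbb F$, and each of its eigenbases diagonalizes every $\mathbf F_r$.*

The proof is in Appendix A.2.

*Proof of Theorem 3.* The $m\times m$ blocks of $\mathbf N=\mathbf P\mathbf M\mathbf P$ are
$$\mathbf N_{ij}=\mathbf X_i\mathbf D_{ij}\mathbf Y_j,\qquad \mathbf D_{ij}=\operatorname{diag}(\mathbf R_1[i,j],\dots,\mathbf R_m[i,j]).$$
Conversely, any such expressions with diagonal $\mathbf D_{ij}$ give a representation (6). In the assumed representation, all $\mathbf X_i,\mathbf D_{ij},\mathbf Y_j$ are invertible. Thus the matrices
$$\mathbf F_{ij}:=\mathbf N_{i1}^{-1}\mathbf N_{ij}\mathbf N_{1j}^{-1}\mathbf N_{11}=\mathbf Y_1^{-1}\big(\mathbf D_{i1}^{-1}\mathbf D_{ij}\mathbf D_{1j}^{-1}\mathbf D_{11}\big)\mathbf Y_1$$
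are simultaneously diagonalizable. Lemma 3.3 supplies an invertible $\mathbf S$ with every $\mathbf S^{-1}\mathbf F_{ij}\mathbf S$ diagonal. Then
$$\mathbf N_{ij}=(\mathbf N_{i1}\mathbf S)\,(\mathbf S^{-1}\mathbf F_{ij}\mathbf S)\,(\mathbf S^{-1}\mathbf N_{11}^{-1}\mathbf N_{1j})$$
has the required form. We used $O(m^2)$ products, inversions and eigenvalue problems of size $m$, at total cost $O(m^5)$. ∎

## 4 Comparison with Earlier Proofs

Table 1 lists what each proof of the projection result depends on.

**Table 1:** Ingredients of the projection proofs.

| Ingredient | Earlier proofs [3, 9, 10] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Entry formula (2), or disjoint supports | used | used | used |
| Existence of the SVD | quoted | not used | not used |
| Eckart–Young theorem | quoted | not used | not used |
| Numerical routine per submatrix | SVD | one eigenvector | none |
| Guarantee | exact | exact | factor $1+\varepsilon$ |

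A reader who takes the SVD and Eckart–Young for granted will find the earlier proofs about as short as ours. The simplification lies in the complete argument. A standard construction of the SVD [14, Theorem 4.1] *begins* by choosing a unit vector that maximizes $|\mathbf B\mathbf v|$. It then deflates and inducts on the dimension, and Eckart–Young requires a further argument after that. Our proof needs only that first vector, and the single line (4) replaces the rest.

## 5 Conclusion

Monarch projection can be solved by expanding the squared error and completing a square. Convexity of a sequence of traces then gives an algorithm of any prescribed accuracy that needs no eigensolver. Neither proof uses the spectral theorem. As in [3], our runtimes count operations on exact numbers, and we make no claim about floating-point stability.

## A Theory

### A.1 Traces of Powers

*Proof of Lemma 3.1.* Both sides of the inequality scale quadratically with $\mathbf B$, so assume $\sigma=1$. Put $\mathbf G=\mathbf B^*\mathbf B$. Each power $\mathbf G^r$ is positive semidefinite: it equals $\mathbf C^*\mathbf C$ with $\mathbf C=\mathbf G^{r/2}$ for even $r$, and with $\mathbf C=\mathbf B\mathbf G^{(r-1)/2}$ for odd $r$.

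By (5), $\mathbf G$ fixes a unit vector. Computing the trace in an orthonormal basis containing that vector gives $t_r\ge1$. Also,
$$t_r-2t_{r+1}+t_{r+2}=\operatorname{tr}\big((\mathbf I-\mathbf G)\,\mathbf G^r\,(\mathbf I-\mathbf G)\big)\ge0,$$
so the differences $t_r-t_{r+1}$ are nonincreasing. Therefore
$$p\,(t_p-t_{p+1})\le\sum_{r=1}^p(t_r-t_{r+1})=t_1-t_{p+1}\le t_1-1\le(t_1-1)\,t_p.$$
Divide by $p\,t_p$ and use $t_1=\|\mathbf B\|_F^2$. ∎

### A.2 A Common Eigenbasis

*Proof of Lemma 3.3.* Fix a common eigenbasis of the $\mathbf F_r$, for the analysis only. Every $\mathbf Z_r$ is diagonal in this basis. Let $z_a$ and $f_a$ be the diagonal entries of $\mathbf Z_{r-1}$ and $\mathbf F_r$, and let $c>0$ be the weight given to $\mathbf F_r$.

Each eigenvalue satisfies $|f_a|\le\|\mathbf F_r\|_F$, so $c|f_a-f_b|<\gamma_r$. Hence $z_a+cf_a=z_b+cf_b$ implies $|z_a-z_b|<\gamma_r$. This forces $z_a=z_b$, and then $f_a=f_b$.

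By induction, whenever two diagonal entries of $\mathbf Z_K$ agree, so do the corresponding entries of every $\mathbf F_r$. Thus each $\mathbf F_r$ acts as a scalar on each eigenspace of $\mathbf Z_K$. ∎

### A.3 Why Exact Projection Needs a Cost Convention

Take $m=3$, and let every $\mathbf B_{jk}$ vanish except
$$\mathbf B_{11}=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix}.$$
The characteristic polynomial of $\mathbf B_{11}^*\mathbf B_{11}$ is $x^3-5x^2+6x-1$. Neither $1$ nor $-1$ is a root, so it is irreducible over $\mathbb Q$. By Theorem 1, $\mathrm{OPT}=5-\lambda$, where $\lambda$ is the largest root. Thus $\mathrm{OPT}$ has degree $3$ over $\mathbb Q$.

Starting from rational numbers, finitely many arithmetic operations and square roots produce only numbers whose degree is a power of $2$. If they produced optimal factors, they would also produce $\mathrm{OPT}$, which is impossible. An algorithm must therefore use a stronger primitive, as in Theorem 1 and [3], or accept a tolerance, as in Theorem 2.
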